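\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W_1}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dist}{\operatorname{dist}}

\title{The Complexity of Exact Ollivier--Ricci Curvature\\ on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact Ollivier--Ricci curvature of an edge is a flow problem no larger than the adjacency lists around it. However, every edge at a hub reads the hub's list again, so all $m$ edges together take quadratic time, even in a planar graph. We determine when this can be avoided. On every nowhere dense class, including planar, minor-free, and bounded-expansion graphs, we compute all curvatures exactly in $m^{1+o(1)}$ time, whatever the degrees. We need $m^{2-1/(k-1)+o(1)}$ time on $k$-degenerate graphs and $m^{2-1/(t^2+1)+o(1)}$ time on graphs without a $K_{t,s}$ subgraph. The algorithms are deterministic and accept arbitrary one-step measures. We also prove converses. The exponent for $k$-degenerate graphs cannot be lowered without beating exhaustive search for cliques. Under the Strong Exponential Time Hypothesis (SETH), the optimal exponent for $K_{t,s}$-free graphs with $s$ large is $2-(1+o(1))/t^2$ as $t\to\infty$, and bipartite graphs need $m^{2-o(1)}$ time. Hence, under SETH, a subgraph-closed class admits a truly subquadratic exact algorithm if and only if it omits a complete bipartite graph.
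\end{abstract}

\section{Introduction}
\label{sec:intro}

The Ollivier--Ricci (OR) curvature of an edge \citep{ollivier,lly} records how cheaply a random-walk step from one endpoint can be transported onto a step from the other. Graph rewiring \citep{nguyen}, structural encodings \citep{fesser}, and community detection \citep{ni} all begin by evaluating it on every edge of a graph, which is usually large and sparse.

The difficulty lies in the hubs. \citet{micaletto} showed that an edge $(i,j)$ needs only one minimum cut, on a network linear in the adjacency lists of $i$, $j$, and their neighbours. He also showed that a single edge is as hard as bipartite matching. This settles the cost of one edge, but not that of a graph. A vertex of degree $d$ has its list read $d$ times, so the total can be quadratic in the number $m$ of edges even for a tree. His experiments show superlinear growth on the families whose hubs grow with the graph. No lower bound said whether this is a property of the algorithm or of the problem.

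We show that it is a property of the problem precisely when arbitrarily large complete bipartite subgraphs (\emph{bicliques}) are allowed, and we determine how much can be saved when they are not (Table~\ref{tab:results}). On planar graphs, and on much larger classes, the exact curvature of all edges costs about as much as one flow computation on the graph.

Our tools have a long history: orientations of small out-degree \citep{chiba}, joining the out-neighbours of a vertex \citep{kowalik,nom08}, inclusion--exclusion over subsets of out-neighbourhoods \citep{demaine,drange}, and degree thresholds \citep{ayz}. Merging vertices with equal transport costs and routing through common neighbours are the twins and relays of \citet{micaletto}, who finds them by reading the neighbourhood. What is new is a way to obtain a merged network, with exact masses, \emph{without reading the list of the hub}, together with lower bounds that show how far this can go.

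\begin{table}[t]
\caption{Exponent of $m$ in the time needed for the exact curvature of all edges, up to $o(1)$. The last upper bound is due to \citet{micaletto}. The hypotheses are stated in Section~\ref{sec:background}.}
\label{tab:results}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Class & Upper bound & Lower bound & Hypothesis\\
\midrule
nowhere dense, or $2$-degenerate & $1$ & $1$ & none\\
$k$-degenerate, $k\ge3$ & $2-1/(k-1)$ & $2-1/(k-1)$ & clique (combinatorial)\\
 & & $2-2/k$ & hyperclique\\
$K_{t,t}$-free, $t\ge12$ & $2-1/(t^2+1)$ & $2-30/t^2$ & SETH\\
$K_{t,s}$-free, $t\ge4$, $s$ large & $2-1/(t^2+1)$ & $2-1/(t^2-2t)$ & SETH\\
bipartite, or all graphs & $2$ & $2$ & SETH\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item[(C1)] \textbf{Reduction to counting} (Section~\ref{sec:census}). Apart from a few exceptions, a neighbour of a hub affects an edge only through a signature of constant size. The mass of each signature determines the curvature (Theorem~\ref{thm:census}) and can be read from tables shared by all edges (Proposition~\ref{prop:tables}).
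\item[(C2)] \textbf{Almost-linear time} (Section~\ref{sec:linear}). All curvatures take $m^{1+o(1)}$ time on graphs that omit a fixed biclique and contain no once-subdivided dense graph (Theorem~\ref{thm:linear}). This covers every nowhere dense class (Corollary~\ref{cor:nd}).
\item[(C3)] \textbf{Subquadratic time} (Section~\ref{sec:subquadratic}). We obtain the exponents of Table~\ref{tab:results} for $k$-degenerate graphs (Theorem~\ref{thm:degenerate}) and for $K_{t,s}$-free graphs (Theorem~\ref{thm:biclique}).
\item[(C4)] \textbf{Lower bounds and a dichotomy} (Section~\ref{sec:lower}). The savings $1/k$ and $1/t^2$ have the right order, and the second has the right leading constant for large $s$ (Theorems~\ref{thm:seth} and~\ref{thm:clique}). Among subgraph-closed classes, bicliques are the only obstruction to subquadratic time (Corollary~\ref{cor:dichotomy}).
\end{itemize}
Complete proofs are in Appendix~\ref{app:proofs}.

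\section{Background and Related Work}
\label{sec:background}

\paragraph{Ollivier--Ricci curvature.}
The input is a simple connected graph $G=(V,E)$ with $n$ vertices and $m$ edges. We write $\dist$ for the hop distance, $\N(v)$ and $\N[v]$ for the open and closed neighbourhoods, and $d_v$ for the degree. Every vertex $v$ carries a \emph{one-step measure}, a probability measure $\mu_v$ on $\N[v]$ that is proportional to given integer weights of $O(\log m)$ bits. The curvature of an edge is $\kappa(i,j)=1-\W(\mu_i,\mu_j)$, where $\W$ is the optimal transport cost for $\dist$. The vertices of $\N[i]$ are the \emph{rows} of the edge and those of $\N[j]$ are its \emph{columns}. A row and a column are at distance at most $3$. \emph{All-edge curvature} is the problem of returning every $\kappa(i,j)$ as an exact fraction.

The \emph{standard walks} are the uniform measure on $\N[v]$ and, for a fixed rational $p\in[0,1)$, the measure with mass $p$ at $v$ and $(1-p)/d_v$ at each neighbour. Our lower bounds hold for each of them. The Lin--Lu--Yau curvature is twice the curvature for $p=1/2$ \citep{bourne}, so all our results apply to it.

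\paragraph{Sparse graphs.}
A graph is \emph{$k$-degenerate} if its vertices can be ordered so that each has at most $k$ earlier neighbours. An order attaining the least $k$ is found in linear time. A graph is \emph{$K_{t,s}$-free}, for $2\le t\le s$, if any $t$ vertices have fewer than $s$ common neighbours. A \emph{$(\le r)$-subdivision} of a graph replaces its edges by internally disjoint paths with at most $r$ inner vertices. A class is \emph{nowhere dense} if, for each $r$, some complete graph has no $(\le r)$-subdivision among the subgraphs of its members \citep{nom11}.

Throughout, $k$, $s$, and $t$ are constants, and $\Ot$ hides polylogarithmic factors. Sets and tables are kept in balanced search trees.

\paragraph{Computing curvature.}
Existing exact methods solve one transport problem per edge, by linear programming \citep{ni}, by descent over spanning trees \citep{chung}, or by a minimum cut \citep{micaletto}. The last has the best guarantee, $m^{2+o(1)}$ for the whole graph. \citet{dasgupta} study queries to the cost matrix of a single edge. Other methods give up exactness and return additive approximations \citep{beretta} or bounds \citep{nigrelli}. General theorems for nowhere dense classes \citep{gks} concern first-order properties and do not cover transport problems.

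We use one external algorithm. A minimum-cost flow with $M$ arcs, bounded integer costs, and integer demands and capacities at most $C\ge2$ can be computed deterministically in $M^{1+o(1)}\log C$ time \citep{brand}.

\paragraph{Hypotheses.}
\emph{Orthogonal Vectors} (OV) asks whether two sets of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$ contain a pair, one from each set, with disjoint supports. SETH, for randomized algorithms, rules out time $O(N^{2-\varepsilon})$ for every $\varepsilon>0$ \citep{williams}. The \emph{clique hypothesis} says that no combinatorial algorithm detects an $\ell$-clique in an $N$-vertex graph in time $O(N^{\ell-\varepsilon})$, for any $\ell\ge3$ \citep{abv}. Here ``combinatorial'' informally means ``without fast matrix multiplication''. The \emph{hyperclique hypothesis} says the same of all algorithms, for $3$-uniform hypergraphs and $\ell\ge4$ \citep{lvw}.

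\section{Transport from a Hub Needs Only a Census}
\label{sec:census}

Rows with the same distances to all columns can share a node of the flow network, and only their total mass matters.

\begin{definition}[Cost network]
A \emph{cost network} for $(i,j)$ is a directed graph with arc lengths in $\{0,1,2\}$ whose nodes include the columns. Every row $x$ of positive mass is assigned a node $\pi(x)$, such that the distance $d$ in the network satisfies
\[
\min\{3,\,d(\pi(x),y)\}=\dist(x,y)\qquad\text{for every column }y .
\]
The \emph{supply} of a node is the $\mu_i$-mass of the rows assigned to it.
\end{definition}

\begin{lemma}
\label{lem:flow}
Given a cost network with $M\le m^{O(1)}$ nodes and arcs, and its supplies, $\kappa(i,j)$ can be computed in $M\cdot m^{o(1)}$ time. The map $\pi$ need not be given.
\end{lemma}

The graph $G$ itself is a cost network of size $O(m)$. To build a smaller one from the side of $j$ alone, we give every vertex a short list that omits most of the neighbours of a hub.

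\begin{definition}[Anchoring]
A \emph{$(k,D)$-anchoring} gives each vertex $v$ a set $A(v)\subseteq\N(v)$ of at most $k$ \emph{anchors}. We say that $x$ \emph{follows} $v$ if $v\in A(x)$. We require that every \emph{short list}
\[
S(v)=\{v\}\cup A(v)\cup\{x\in\N(v):x\text{ does not follow }v\}
\]
has at most $D$ elements. A pair $(x,y)$ with $x\ne y$ is a \emph{link} if some neighbour of $x$ follows $y$. We write $\Lambda(i,y)$ for the set of followers $x$ of $i$ such that $(x,y)$ is a link.
\end{definition}

There are at most $2km$ links, and a vertex follows at most $k$ others. Hence
\begin{equation}
\label{eq:links}
\sum_{i,y}|\Lambda(i,y)|\le2k^2m ,
\end{equation}
and all these lists are built in $\Ot(m)$ time.

We name the endpoints of every edge $(i,j)$ so that $i\in S(j)$. This is possible, because otherwise $i$ follows $j$ and $j\in S(i)$. Each vertex then plays the role of $j$ at most $D$ times, so reading the list of $j$ is affordable. Put
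\[
Z=\bigcup_{y\in\N[j]}S(y),\qquad T=A(j)\setminus\{i\}.
\]

\begin{definition}[Census]
The \emph{signature} of a follower $x$ of $i$ is the pair
\[
\bigl((A(x)\cap Z)\setminus\{i\},\ \{y\in T:x\in\Lambda(i,y)\}\bigr).
\]
The \emph{census} of $(i,j)$ lists every signature of positive $\mu_i$-mass, together with that mass.
\end{definition}

\begin{theorem}
\label{thm:census}
Suppose we are given a $(k,D)$-anchoring and the censuses of a set of edges, with $C$ entries in total. Then the curvatures of these edges can be computed in $(D^3m+C)\,m^{o(1)}$ time.
\end{theorem}

\begin{proof}[Proof sketch]
Consider a path of length at most $2$ from a row $x$ to a column $y$. Either $x$ is found from $y$ through short lists, or the path leaves $x$ through an anchor in $Z$, or $(x,y)$ is a link. Rows of the first kind are few, and each gets its own node. A link matters only for $y\ne i$. If also $y\notin T$, then $j\in S(y)$, so the link is used in this way for at most $D$ choices of $j$, and its row can get its own node too. The signature records everything else.
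\end{proof}

It remains to take the census. We split each list $\Lambda(i,y)$ into a \emph{tabulated} part $\Lambda'(i,y)$ and a remainder $\Lambda''(i,y)$. Let $r(i,x)$ be the number of $y$ with $x\in\Lambda'(i,y)$. A \emph{candidate family} $\Pp_{ij}$ is a family of subsets of $Z\setminus\{i\}$, each of size at most $k$, that contains every subset of $(A(x)\cap Z)\setminus\{i\}$ for every follower $x$ of $i$.

\begin{proposition}[Shared tables]
\label{prop:tables}
Suppose we are given a set of edges, all with $|T|\le q$, and a candidate family for each. Their censuses have $O(|\Pp_{ij}|)$ entries each and can be computed in total time
\[
\Ot\Bigl(D^2m+\sum_{i}\ \sum_{x\text{ follows }i}(1+r(i,x))^q
+\sum_{(i,j)}\Bigl(|\Pp_{ij}|+\sum_{y\in T}|\Lambda''(i,y)|\Bigr)\Bigr).
\]
\end{proposition}

\section{Almost-Linear Time Without Dense Subdivisions}
\label{sec:linear}

Let $\sigma(G)\ge1$ be the least number such that $|E(H)|\le\sigma(G)\,|V(H)|$ whenever a $(\le1)$-subdivision of $H$ is a subgraph of $G$. Planar graphs have $\sigma\le3$. The parameter places no restriction on the maximum degree.

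\begin{theorem}
\label{thm:linear}
On $K_{t,t}$-free graphs, all-edge curvature can be computed deterministically in time $\sigma(G)^{9t}\,m^{1+o(1)}$, for arbitrary one-step measures.
\end{theorem}

\begin{proof}[Proof sketch]
Take a degeneracy order, and join two vertices if they are earlier neighbours of a common vertex. The resulting graph $F$ is $8\sigma^3$-degenerate. Among the earlier neighbours of $v$, let its anchors be the $t-1$ that come first in a degeneracy order of $F$. Since $t$ vertices have fewer than $t$ common neighbours, this gives an anchoring with $D=O(\sigma^{3t-3})$. Anchor sets are cliques of $F$, so $Z$ contains few of them. Finally, each link can be charged to one of its ends so that every vertex is charged $O(\sigma^3)$ times. We tabulate the links charged to the row.
\end{proof}

The number of anchors stays constant even when the degeneracy grows. This makes the dependence on $\sigma$ polynomial, which the next statement needs.

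\begin{corollary}
\label{cor:nd}
On every nowhere dense class, all-edge curvature can be computed in $n^{1+o(1)}$ time. This includes planar graphs, classes that exclude a minor or a topological minor, and classes of bounded expansion.
\end{corollary}

\paragraph{Relation to \citet{micaletto}.}
His Theorem~9 reads the matching number of a balanced bipartite graph from the curvature of one edge, whose endpoints are joined to the two sides. Subdividing every edge of the bipartite graph twice raises its matching number by its number of edges and makes $\sigma$ bounded for the resulting instance. So the factor $m^{o(1)}$ in Theorem~\ref{thm:linear} cannot be removed without a linear-time algorithm for the bipartite matching number. For bounded $\sigma$, all edges together are almost as cheap as the worst single edge.

\section{Subquadratic Time Without Bicliques}
\label{sec:subquadratic}

In a $k$-degenerate graph, $Z$ may contain many anchor sets and a row may have many links. A single threshold controls both.

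\begin{theorem}
\label{thm:degenerate}
For $k\ge2$, all-edge curvature of $k$-degenerate graphs can be computed deterministically in time $m^{2-1/(k-1)+o(1)}$, for arbitrary one-step measures. In particular, $2$-degenerate graphs take almost-linear time.
\end{theorem}

A $K_{t,s}$-free graph can have polynomial minimum degree, so there we anchor only at the very largest hubs.

\begin{theorem}
\label{thm:biclique}
For $2\le t\le s$, all-edge curvature of $K_{t,s}$-free graphs can be computed deterministically in time $m^{2-1/(t^2+1)+o(1)}$, for arbitrary one-step measures.
\end{theorem}

\begin{proof}[Proof sketch]
Call a vertex a hub if its degree exceeds $m/h$. The missing biclique is used twice. First, only $\Ot(m^2h^{-1/t})$ walks of length three have no hub on their middle edge, and we can afford to list them. Second, the vertices have only $O(h^t)$ different sets of adjacent hubs. This bounds both the size of a census and the number of different censuses. The total cost is $\Ot(m^2h^{-1/t}+mh^t)$.
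\end{proof}

\section{Lower Bounds and a Dichotomy}
\label{sec:lower}

A hub with many leaves makes the optimal transport potential explicit. The curvatures of its edges then count short paths.

\begin{definition}[Hub extension]
Let $U$ be an independent set of a graph $H$, and let $J\subseteq U$. Suppose that every $j\in J$ has degree between $1$ and $\Delta$, and that every neighbour of $j$ has at most $\lambda$ vertices of $U$ within distance $2$. The \emph{hub extension} $G(H,U)$ adds a vertex $i$, joins it to $U$ and to $L=|U|+\lambda(\Delta+2)$ new leaves, and keeps the component of $i$.
\end{definition}

\begin{lemma}
\label{lem:hub}
For each standard walk and each $j\in J$, the curvature $\kappa(i,j)$ in $G(H,U)$ determines
\[
\sum_{u\in U}\min\{3,\,\dist_H(u,\N_H(j))\}
\]
with $O(1)$ arithmetic operations.
\end{lemma}

\begin{theorem}
\label{thm:seth}
Assume SETH and fix a standard walk. No algorithm computes all-edge curvature
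\begin{itemize}
\item[(i)] on bipartite graphs in time $O(m^{2-\varepsilon})$, for any $\varepsilon>0$;
\item[(ii)] on $K_{t,s}$-free graphs in time $O(m^{2-1/(t^2-2t)})$, for any $t\ge4$ and $s\ge2\cdot t!+21t^2$;
\item[(iii)] on $K_{t,t}$-free graphs in time $O(m^{2-30/t^2})$, for any $t\ge12$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
For (i), let $H$ be the incidence graph between the vectors and the coordinates of an OV instance, as in lower bounds for the diameter \citep{roditty}. This graph has large bicliques. For (ii), we replace every coordinate by a $K_{t,t!+1}$-free bipartite graph with $q^t$ vertices on each side and density about $1/q$. A vector that uses the coordinate is attached to about $\sqrt q$ random vertices on its own side. Two vectors sharing the coordinate are then joined by a path of length three with constant probability. Roughly $q^{t^2}$ vectors fit before a biclique appears, and the graph has grown by a factor of only about $\sqrt q$.
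\end{proof}

Part (i) shows that one minimum cut per edge is optimal for general graphs, as a function of $m$. Part (ii) shows that both factors of $1/t$ lost in Theorem~\ref{thm:biclique} are unavoidable.

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
Assume SETH and fix a standard walk. A subgraph-closed class admits an $O(m^{2-\delta})$ algorithm for all-edge curvature, for some $\delta>0$, if and only if it omits some complete bipartite graph.
\end{corollary}

\begin{proof}
If the class omits a biclique, then its members are $K_{t,t}$-free for some $t$, and Theorem~\ref{thm:biclique} applies. Otherwise it contains every bipartite graph, and Theorem~\ref{thm:seth}(i) applies.
\end{proof}

\begin{theorem}
\label{thm:clique}
Let $k\ge3$ and $\gamma\ge1$. Suppose that, for some standard walk, all-edge curvature of $k$-degenerate graphs can be computed in time $O(m^\gamma)$. Then, on $N$ vertices,
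\begin{itemize}
\item[(i)] a $(2k-3)$-clique in a graph can be detected in time $\Ot(N^{(k-1)\gamma})$;
\item[(ii)] a $(2k-2)$-clique in a $3$-uniform hypergraph can be detected in time $\Ot(N^{k\gamma})$.
\end{itemize}
Both reductions are combinatorial.
\end{theorem}

Under the clique hypothesis, combinatorial algorithms therefore have $\gamma\ge2-1/(k-1)$. Theorem~\ref{thm:degenerate} attains this exponent for every $k$, and it does not use fast matrix multiplication. Under the hyperclique hypothesis, all algorithms have $\gamma\ge2-2/k$.

\paragraph{Exact curvature and cycle counts.}
Every pattern with at most five vertices can be counted in linear time on graphs of bounded degeneracy \citep{bera}. The curvature of an edge for a standard walk also depends only on degrees and on cycles of length at most five. Nevertheless, under the hyperclique hypothesis it needs $m^{4/3-o(1)}$ time already on $3$-degenerate graphs, because it depends on how those cycles overlap. In particular, degeneracy cannot replace $\sigma$ in Theorem~\ref{thm:linear}.

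\section{Limitations and Conclusion}

The lower bounds are conditional. For fixed $t$ a gap remains between Theorems~\ref{thm:biclique} and~\ref{thm:seth}, and fast matrix multiplication might improve Theorem~\ref{thm:degenerate} within the range left by Theorem~\ref{thm:clique}(ii). We treat unit edge lengths and one-step measures only. Random graphs with power-law exponent below $3$ contain growing cliques and lie outside our classes. We have not implemented the algorithms, and the almost-linear bound relies on a flow algorithm that is not yet practical, although any flow solver can be run on our networks.

Subject to these restrictions, large degrees alone do not make exact curvature expensive. It is almost linear on every nowhere dense class, and among subgraph-closed classes it is quadratic only when all bicliques are allowed.

\appendix
\section{Proofs}
\label{app:proofs}

Masses under $\mu_i$ are stored as sums of the integer weights of $i$, so all arithmetic is exact.

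\subsection{Lemma~\ref{lem:flow}}

\begin{proof}
Add one node, with an arc of length $3$ from every other node and an arc of length $0$ to every column. The distance from $\pi(x)$ to a column $y$ is now $\dist(x,y)$.

Give each column $y$ the demand $\mu_j(y)$. A flow decomposes into paths and cycles, so the cheapest uncapacitated flow has the cost of an optimal transport plan from the supplies to $\mu_j$. This cost is $\W(\mu_i,\mu_j)$. Indeed, a plan for the rows gives a plan for the nodes by addition, a plan for the nodes gives a plan for the rows by proportional splitting, and both operations preserve cost.

Multiply all masses by the product of the total weights of $i$ and $j$. They become integers of size $m^{O(1)}$, and the total mass can serve as the capacity of every arc. Now apply the flow algorithm quoted in Section~\ref{sec:background}.
\end{proof}

\subsection{Theorem~\ref{thm:census}}

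\begin{proof}
We repeatedly use the following consequence of the definition of short lists:
\begin{equation}
\label{eq:either}
\text{every neighbour of $v$ follows $v$ or lies in $S(v)$.}
\end{equation}
Fix an edge $(i,j)$ with $i\in S(j)$, and put
\[
Y_0=\N[j]\setminus(T\cup\{i\}),\qquad Z'=\bigcup_{z\in Z}S(z),\qquad
R=(\N[i]\cap Z')\cup\bigcup_{y\in Y_0}\Lambda(i,y).
\]
Then $\N[j]\subseteq Z\subseteq Z'$. A row that does not follow $i$ lies in $S(i)\subseteq Z$. So every row outside $R$ follows $i$ and has a signature.

\emph{The network.} The nodes are the vertices of $Z'\cup R$ and the signatures in the census. A row of $R$ is assigned to itself, and any other row of positive mass to its signature. There are four kinds of arcs:
\begin{itemize}
\item[(a)] $u\to z$ of length $1$, for $z\in Z$ and $u\in S(z)\setminus\{z\}$;
\item[(b)] $x\to z$ of length $1$, for $x\in R$ and $z\in A(x)\cap Z$;
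\item[(c)] $x\to y$ of length $2$, for each link $(x,y)$ with $x\in R$ and $y\in T\cup Y_0$;
\item[(d)] from a signature $(P,Q)$, arcs of length $1$ to $P\cup\{i\}$ and of length $2$ to $Q$.
\end{itemize}

\emph{Distances.} Every path from $\pi(x)$ corresponds to a walk of the same length from $x$ in $G$. Hence $d(\pi(x),y)\ge\dist(x,y)$. We prove the reverse inequality when $\dist(x,y)\le2$.

First, if a row $x$ is adjacent to $z\in Z$, then $\pi(x)\to z$ is an arc of length $1$. If $x$ follows $z$, this is an arc (b) or (d). Otherwise $x\in S(z)$ by \eqref{eq:either}, so $x\in R$ and it is an arc (a). Columns lie in $Z$, so this settles distance $1$. Distance $0$ is clear, since a row that is also a column lies in $R$.

Now let $\dist(x,y)=2$, and let $w$ be a common neighbour. Note that $y\ne i$. If $w$ does not follow $y$, then $w\in S(y)\subseteq Z$. We have just found an arc $\pi(x)\to w$, and $w\to y$ is an arc (a). If $w$ follows $y$, then $(x,y)$ is a link. For $x\in R$ this gives an arc (c). For $x\notin R$ we have $x\in\Lambda(i,y)$, so $y\notin Y_0$ by the definition of $R$. Then $y\in T$, and there is an arc (d).

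\emph{Supplies.} The supply of a signature is its mass in the census, minus the mass of the followers of $i$ in $R$ that have this signature. Finding the signature of one row takes $O(1)$ look-ups.

\emph{Cost.} The sets $Z$ and $Z'$ and the arcs (a) have size $O(D^2d_j)$. We find $\N[i]\cap Z'$ by adjacency tests. Each row of $R$ has at most $k$ arcs (b). To list the arcs (c), test all columns against the at most $D$ rows that do not follow $i$, test $T$ against the other rows of $R$, and read the lists $\Lambda(i,y)$ for $y\in Y_0$. If the census has $C_{ij}$ entries, then the size of the network and the time to build it are
\[
\Ot\Bigl(D^2d_j+\sum_{y\in Y_0}|\Lambda(i,y)|+C_{ij}\Bigr).
\]
Each $j$ occurs in at most $D$ edges, so the first term sums to $O(D^3m)$. If $y\in Y_0$, then $y=j$ or $j$ is a neighbour of $y$ that does not follow it. In both cases $j\in S(y)$. Each list $\Lambda(i,y)$ is therefore read for at most $D$ edges, and by \eqref{eq:links} the second term sums to $O(Dm)$. Lemma~\ref{lem:flow} completes the proof.
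\end{proof}

\subsection{Proposition~\ref{prop:tables}}

\begin{proof}
For sets $P$ and $Q$ with $|Q|\le q$, let $M(i,P,Q)$ be the $\mu_i$-mass of the followers $x$ of $i$ such that $P\subseteq A(x)\setminus\{i\}$ and $x\in\Lambda'(i,y)$ for all $y\in Q$. A pair $(i,x)$ contributes to $O((1+r(i,x))^q)$ of these values. We compute and store all nonzero values once.

Fix an edge $(i,j)$. Define \emph{provisional} signatures by using $\Lambda'$ in place of $\Lambda$. For $P\subseteq Z\setminus\{i\}$ and $Q\subseteq T$, the value $M(i,P,Q)$ is the total mass of the provisional signatures $(P',Q')$ with $P'\supseteq P$ and $Q'\supseteq Q$. By inclusion--exclusion, the mass of the provisional signature $(P,Q)$ is
\[
\sum_{P\subseteq P'\subseteq Z\setminus\{i\}}\ \sum_{Q\subseteq Q'\subseteq T}
(-1)^{|P'\setminus P|+|Q'\setminus Q|}\,M(i,P',Q').
\]
A term vanishes unless $P'\in\Pp_{ij}$, and each pair $(P',Q')$ with $P'\in\Pp_{ij}$ occurs in at most $4^k$ of these sums. So all the sums are evaluated in $\Ot(|\Pp_{ij}|)$ time.

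The true signature of $x$ differs from the provisional one only if $x\in\Lambda''(i,y)$ for some $y\in T$. We move the mass of each such row to its true signature. The first component of every signature lies in $\Pp_{ij}$, so the census has at most $2^k|\Pp_{ij}|$ entries. Building the sets $Z$ takes $\Ot(D^2m)$ time in total.
\end{proof}

\subsection{Theorem~\ref{thm:linear} and Corollary~\ref{cor:nd}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Write $\sigma=\sigma(G)$ and $c=8\sigma^3$. The algorithm does not need to know either number. Every subgraph of $G$ has a vertex of degree at most $2\sigma$. So in a degeneracy order, the set $\N^<(v)$ of earlier neighbours of $v$ has at most $2\sigma$ elements. Let $F$ be the graph on $V$ in which two vertices are adjacent if they lie in a common set $\N^<(w)$. It is built in $\Ot(\sigma^2m)$ time.

\emph{The graph $F$ is $c$-degenerate.} Let $V_0\subseteq V$. Assign each edge of $F[V_0]$ to one vertex $w$ such that $\N^<(w)$ contains both its ends. A vertex receives at most $2\sigma^2$ edges. Choose one edge for each vertex outside $V_0$ that receives any. The chosen edges are distinct and form a graph on $V_0$, and subdividing each of them by its own $w$ gives a subgraph of $G$. So there are at most $\sigma|V_0|$ such vertices. Hence $F[V_0]$ has at most $2\sigma^2(1+\sigma)|V_0|\le4\sigma^3|V_0|$ edges.

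Fix a degeneracy order of $F$, and let $F^<(v)$ be the set of earlier $F$-neighbours of $v$. Thus $|F^<(v)|\le c$.

\emph{Anchoring.} Let $A(v)$ consist of the first $t-1$ elements of $\N^<(v)$ in the order of $F$, or of all of them if there are fewer. An element of $S(u)\setminus\{u\}$ either lies in $\N^<(u)$ or is a vertex $v$ with $u\in\N^<(v)\setminus A(v)$. In the second case $A(v)$ is a $(t-1)$-subset of $F^<(u)$, and $v$ is one of the at most $t-1$ common neighbours of $A(v)\cup\{u\}$. So this is a $(t-1,D)$-anchoring with
\[
D=1+2\sigma+(t-1)c^{t-1}=O(\sigma^{3t-3}).
\]

\emph{Tables.} Put $\Lambda''(i,y)=\Lambda(i,y)\cap F^<(y)$, so that $|\Lambda''(i,y)|\le c$. Let $x\in\Lambda'(i,y)$, and let $w$ be a neighbour of $x$ that follows $y$. The case $w\in\N^<(x)$ accounts for at most $2\sigma(t-1)$ vertices $y$. Otherwise $x,y\in\N^<(w)$, so $x$ and $y$ are adjacent in $F$. Since $x\notin F^<(y)$, we have $y\in F^<(x)$. Hence $r(i,x)=O(c)$.

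\emph{Candidates.} Every $A(x)$ is a clique of $F$. A nonempty subset of it therefore consists of its last element $z$ and at most $t-2$ elements of $F^<(z)$. Let $\Pp_{ij}$ contain the empty set and all sets of this form inside $Z\setminus\{i\}$. It is listed in time $\Ot(|Z|c^{t-2})=\Ot(D^2d_j)$, and these bounds sum to $\Ot(D^3m)$.

With $q=t-1$, Proposition~\ref{prop:tables} gives all censuses in $\Ot(D^3m)$ time. Theorem~\ref{thm:census} then gives all curvatures in $D^3m^{1+o(1)}$ time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nd}]
A large biclique contains a once-subdivided large complete graph, so the class is $K_{t,t}$-free for some $t$. We use the following theorem of \citet{nom11}. For every nowhere dense class, every $r$, and every $\varepsilon>0$, a graph $H$ that has a $(\le r)$-subdivision in a member of the class has $O(|V(H)|^{1+\varepsilon})$ edges. With $r=1$ this gives $\sigma=n^{o(1)}$ and $m=n^{1+o(1)}$. Apply Theorem~\ref{thm:linear}.
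\end{proof}

\subsection{Theorem~\ref{thm:degenerate}}

\begin{proof}
Let $A(v)$ be the set of earlier neighbours of $v$ in a degeneracy order. Then $S(v)=\{v\}\cup A(v)$, so $D=k+1$. Every edge has $i\in A(j)$, and hence $|T|\le k-1$. Put $\tau=m^{1/(k-1)}$, so that $m\tau^{k-2}=m^2/\tau$.

At most $2km/\tau$ edges have $d_j>\tau$. For them we use $G$ as the cost network, which has total size $O(m^2/\tau)$.

For each other edge, let $\Pp_{ij}$ consist of all subsets of $Z\setminus\{i\}$ with at most $k-1$ elements. This is a candidate family, because a follower of $i$ has at most $k-1$ other anchors. Its size is $O(d_j^{k-1})=O(d_j\tau^{k-2})$, which sums to $O(m\tau^{k-2})$.

Tabulate all of $\Lambda(i,y)$ if it has more than $m/\tau$ elements, and none of it otherwise. The remainders cost $O(m/\tau)$ per edge. By \eqref{eq:links}, only $O(\tau)$ lists are tabulated, so $r(i,x)=O(\tau)$. Also by \eqref{eq:links}, the numbers $1+r(i,x)$ sum to $O(m)$ over all pairs in which $x$ follows $i$. Therefore
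\[
\sum_i\ \sum_{x\text{ follows }i}(1+r(i,x))^{k-1}=O(m\tau^{k-2}).
\]
Proposition~\ref{prop:tables} with $q=k-1$, followed by Theorem~\ref{thm:census}, gives total time $m^{2+o(1)}/\tau$.
\end{proof}

\subsection{Theorem~\ref{thm:biclique}}

\begin{proof}
Let $h=m^{t/(t^2+1)}$ and $B=\{v:d_v>m/h\}$, so that $|B|\le2h$. Compute all distances from each vertex of $B$ in $O(hm)$ time. Define
\[
\Pi=\sum d_ud_v,\qquad\text{summed over ordered adjacent pairs }u,v\notin B .
\]

\emph{Two counting bounds.} As in \citet{kst}, for every $U\subseteq V$ we have
\begin{equation}
\label{eq:kst}
\sum_{v}\binom{|\N(v)\cap U|}{t}\le(s-1)\binom{|U|}{t}.
\end{equation}
Hence $\sum_v\max\{0,|\N(v)\cap U|-t\}^t\le s|U|^t$. By H\"older's inequality, for any $U'\subseteq V$ the number of adjacent pairs in $U\times U'$ is at most $t|U'|+s^{1/t}|U||U'|^{1-1/t}$.

Partition $V\setminus B$ into the $O(\log m)$ classes $V_a=\{v:m/(2a)<d_v\le m/a\}$, for $a=h,2h,4h,\dots$. Then $|V_a|\le4a$, so the pairs in $V_a\times V_b$ contribute to $\Pi$ at most
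\[
\frac{m^2}{ab}\cdot O\bigl(b+ab^{1-1/t}\bigr)=O(m^2h^{-1/t}).
\]
Thus $\Pi=\Ot(m^2h^{-1/t})$.

Call $\N(v)\cap B$ the \emph{trace} of $v$, and call $v$ \emph{rich} if its trace has at least $t$ elements. Since $\ell\le t\binom{\ell}{t}$ for $\ell\ge t$, inequality \eqref{eq:kst} shows that the trace sizes of the rich vertices sum to $O(h^t)$. There are $O(h^{t-1})$ possible smaller traces. So all distinct traces together have size $O(h^t)$. We number them by sorting, in $\Ot(m)$ time.

There are three kinds of edges. In the networks below, an edge of $G$ stands for two opposite arcs of length $1$. Every path will correspond to a walk in $G$, so we only need to check that distances at most $2$ are attained.

\emph{Case 1: $i,j\notin B$.} Assign every row to itself. Take all edges of $G$ at the rows and columns outside $B$. For a row $x$ and a column $y\ne x$ with $\dist(x,y)\le2$, at least one of which lies in $B$, add an arc $x\to y$ of length $\dist(x,y)$. If neither lies in $B$, every path of length at most $2$ between them is already present. The network has size
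\[
O\Bigl(d_id_j+\sum_{x\in(\N[i]\cup\N[j])\setminus B}d_x\Bigr).
\]
An adjacent pair $(i,x)$ outside $B$ is counted for at most $d_i$ edges $(i,j)$. So these sizes sum to $O(\Pi)$.

\emph{Case 2: $i\in B$, and $j$ is rich or lies in $B$.} There are $O(h^t+h^2)=O(h^t)$ such edges. We use $G$ as the cost network, which has total size $O(mh^t)$.

\emph{Case 3: $i\in B$, and $j$ is neither rich nor in $B$.} Let $T$ be the trace of $j$, so that $i\in T$ and $|T|\le t-1$. The \emph{type} of a row $x$ consists of its trace and its distances to the vertices of $T$. Each trace gives at most $4^{t-1}$ types. The masses of the types depend only on $(i,T)$. There are $O(h^{t-1})$ such pairs, and we compute the masses for each in $\Ot(m)$ time.

Let $Z$ be the set of vertices at distance at most $2$ from $j$ in $G-B$. The network consists of the vertices of $B$, all edges of $G$ with an end in $Z$, and one node for each type. A type has arcs of length $1$ to its trace. It also has an arc of the recorded length to each vertex of $T$ at distance at most $2$. A row that lies on an edge with an end in $Z$ is assigned to itself and has an arc of length $0$ to its type. Every other row is assigned to its type. The supplies of the types are obtained from the stored masses by subtracting the rows assigned to themselves.

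The type of $x$ gives its distances to $T$. Let $y$ be any other column, so that $y\in Z$. If $\dist(x,y)\le1$, then $x$ is assigned to itself and the path is present. Suppose that $x$ and $y$ have a common neighbour $w$. If $w\notin B$, then $w\in Z$, so again $x$ is assigned to itself and the path is present. If $w\in B$, then the type of $x$ has an arc of length $1$ to $w$, and the edge $wy$ is present. So this is a cost network.

Its size is $O(h^t+\sum_{z\in Z}d_z)$, and each $j$ occurs in at most $t-1$ edges of this kind. Sum the second term over $j$. The terms $z=j$ give at most $2m$, and those with $z$ adjacent to $j$ give at most $\Pi$. The terms reached by a path $j,y,z$ also give at most $\Pi$, since a pair $(y,z)$ arises from at most $d_y$ vertices $j$.

All networks are thus built in time $\Ot(\Pi+mh^t)=\Ot(m^{2-1/(t^2+1)})$. Apply Lemma~\ref{lem:flow}.
\end{proof}

\subsection{Lemma~\ref{lem:hub}}

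\begin{proof}
Let $Y=\N_H(j)$ and $f(v)=\min\{3,\dist(v,Y)\}$, with distances taken in $G(H,U)$. The function $f$ is $1$-Lipschitz. Since $U$ is independent, it is disjoint from $Y$. So $f(j)=1$, $f(i)=2$, and $f=3$ on the new leaves. A path from $U$ to $Y$ through $i$ has length at least $3$, so $f(u)=\min\{3,\dist_H(u,Y)\}$ for $u\in U$.

Let $a$ be the mass of $\mu_i$ at each neighbour of $i$, and $b$ the mass of $\mu_j$ at each neighbour of $j$. For every standard walk,
\[
\frac ab\le\frac{d_j+1}{d_i}\le\frac{\Delta+2}{L}\le\frac1\lambda .
\]
Moreover $b\le1/2$ because $d_j\ge2$, and $\mu_i(U)\le1/2$ because $L\ge|U|$.

We build a flow from $\mu_i$ to $\mu_j$. Each $u\in U\setminus\{j\}$ with $f(u)\le2$ sends its mass along a shortest path to $Y$. A vertex of $Y$ receives at most $\lambda a\le b$ in this way. All other neighbours of $i$, except $j$, have $f=3$ and send their mass to $i$. The vertex $i$ then holds at least $1-\mu_i(U)\ge b$. It keeps $b$ and sends the rest to $j$. Finally, $j$ sends to each vertex of $Y$ what that vertex still lacks. This leaves exactly $\mu_j(j)$ at $j$, since every other vertex now has the right mass.

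The function $f$ drops by one along every edge that carries flow. The cost of the flow is therefore $\sum_vf(v)(\mu_i(v)-\mu_j(v))$. This is also a lower bound on $\W(\mu_i,\mu_j)$, because $f$ is $1$-Lipschitz. Hence
\[
1-\kappa(i,j)=a\sum_{u\in U}f(u)+3aL+2\mu_i(i)-2b-\mu_j(j),
\]
which can be solved for the sum.
\end{proof}

In the reductions below, $U=X\sqcup J$. Call $(x,j)\in X\times J$ a \emph{far pair} if $\dist_H(x,\N_H(j))\ge3$. In each construction, the pairs that are not far all have the same known distance, either $1$ or $2$. Applying Lemma~\ref{lem:hub} to $G(H,X\cup J)$ and to its subgraph $G(H,J)$, and subtracting, therefore counts the far pairs. So two calls to all-edge curvature decide whether a far pair exists.

\subsection{Theorem~\ref{thm:seth}}

\begin{proof}
Let $X$ and $J$ be the two sets of an OV instance. We may assume that they contain no zero vector. We always take $\lambda=2N$.

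\emph{(i)} Let $H$ join each vector to the coordinates in its support. The distance from $x$ to $\N_H(j)$ is $1$ if $x$ and $j$ share a coordinate, and at least $3$ otherwise. The hub extension is bipartite, with $i$ and the coordinates on one side, and it has $\Ot(N)$ edges. So an $O(m^{2-\varepsilon})$ algorithm would solve OV in truly subquadratic time.

\emph{The construction for (ii) and (iii).} Repeat every coordinate $\lceil3\log_2N\rceil$ times, and let $K=O(\log^3N)$ be the new dimension. For each coordinate $c$, take a bipartite graph $\Gamma_c$ with sides $W_c$ and $Y_c$ of size $h$. Join each $x\in X$ with $x_c=1$ to $d$ random vertices of $W_c$. Join each $j\in J$ with $j_c=1$ to $d$ random vertices of $Y_c$. Choices for different vectors or coordinates are independent. This defines $H$. Write $W=\bigcup_cW_c$ and $Y=\bigcup_cY_c$.

The distance from $x$ to $\N_H(j)$ is $2$ if an edge joins $\N_H(x)$ to $\N_H(j)$, and at least $3$ otherwise. So orthogonal pairs are far. We will choose the parameters so that each shared coordinate independently supplies such an edge with probability at least $1/2$. Then, with probability at least $1-1/N$, the far pairs are exactly the orthogonal pairs.

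With $\Delta=Kd$, the hub extension has $\Ot(Nd)+\sum_c|E(\Gamma_c)|$ edges. We will bound this by $\Ot(N^{1+\theta/2})$ for a constant $\theta\in(0,1)$. Since $(1+\theta/2)(2-\theta)<2$, an $O(m^{2-\theta})$ algorithm then contradicts SETH. It suffices that the graph lies in the required class with probability $1-o(1)$, because we can stop the algorithm at its time bound. We use one estimate throughout: a given vector is adjacent to $\ell$ given vertices with probability at most $(d/h)^\ell$.

\emph{(ii)} Choose a prime $q$ with $N\le q^{t^2-2t}=O(N)$, and put $h=q^t$ and $d=\lceil\sqrt q\rceil$. Let each $\Gamma_c$ be the bipartite norm graph. Its sides are copies of $\mathbb F_{q^t}$, and $w$ is adjacent to $y$ when $w+y$ has norm $1$ over $\mathbb F_q$. It is regular of degree $(q^t-1)/(q-1)$, so its density $\rho$ lies in $[1/q,2/q]$. Any $t$ vertices on one side have at most $t!$ common neighbours \citep{krs}.

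Draw the $d$ neighbours of a vector independently and uniformly. For a shared coordinate, let $\xi$ count the adjacent pairs among the $d^2$ pairs of draws. Their indicators are pairwise independent by regularity, and $\mathbb E\xi=d^2\rho\ge1$. Hence
\[
\Pr[\xi>0]\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}\ge\frac{\mathbb E\xi}{1+\mathbb E\xi}\ge\frac12 .
\]
The number of edges, and the time to build the graph, is $\Ot(N\sqrt q+q^{2t-1})$. For $t\ge4$ this is $\Ot(N^{1+\theta/2})$ with $\theta=1/(t^2-2t)$.

It remains to exclude $K_{t,s}$. Let $u=5t^2$. With probability $1-o(1)$, the following statements hold, as do their mirror images with $(X,W)$ and $(J,Y)$ exchanged:
\begin{itemize}
\item[(A)] any $t-1$ vertices of $W$ have fewer than $u$ common neighbours in $X$;
\item[(B)] a vertex of $X$ and another vertex of $X\cup Y$ have fewer than $u$ common neighbours in $W$.
\end{itemize}
Indeed, a given tuple violates its statement with probability at most $\eta^u$, where
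\[
\eta=\begin{cases}
N(d/h)^{t-1}=O(q^{-(t+1)/2})&\text{in (A)},\\
Kh(d/h)^2=\Ot(q^{1-t})&\text{in (B), for two vertices of }X,\\
\rho h\,(d/h)=O(q^{-1/2})&\text{in (B), for a vertex of $X$ and a vertex of }Y.
\end{cases}
\]
In every case $\eta^u=O(q^{-5t^2/2})$, and there are $\Ot(q^{2t^2})$ tuples.

Now take any $t$ vertices of the hub extension and count their common neighbours. No new leaf is among them. If there is one in $X$, then the $t$ vertices lie in $W\cup\{i\}$, and (A) allows fewer than $u$ in $X$. If there is one in $W$, then the $t$ vertices lie in $X\cup Y$. In that case there are fewer than $u$ in $W$ by (B) if the $t$ vertices meet $X$, and at most $t!$ otherwise. The same bounds hold for $J$ and $Y$. Including $i$, the total is at most $1+4u+2\cdot t!<s$.

\emph{(iii)} Let $u=\lfloor t/2\rfloor\ge6$, and put
\[
h=\lceil N^{2/u}\rceil,\qquad\rho=h^{-3/u},\qquad d=\lceil\rho^{-1/2}\rceil .
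\]
Include each possible edge of each $\Gamma_c$ independently with probability $\rho$, and draw the $d$ neighbours of a vector without replacement. A shared coordinate supplies an edge with probability $1-(1-\rho)^{d^2}\ge1/2$.

The expected number of copies of $K_{u,u}$ between $W$ and $Y$ is at most $Kh^{2u}\rho^{u^2}=Kh^{-u}=o(1)$. Between $X$ and $W$, and likewise between $J$ and $Y$, it is at most
\[
\bigl(N\cdot Kh\cdot(d/h)^u\bigr)^u=\Ot\bigl(N^{5/u-1}\bigr)^u=o(1).
\]
A $K_{t,t}$ contains no leaf. All other edges join cyclically consecutive sets among $\{i\},X,W,Y,J$. So each side of a $K_{t,t}$ lies in two of these sets and has $u$ vertices in one of them. This would give one of the copies of $K_{u,u}$ just excluded.

The graph has $\Ot(Nd+h^2)=\Ot(N^{1+3/u^2})$ edges, so we may take $\theta=6/u^2$. Finally, $u\ge11t/24$ gives $\theta\le30/t^2$.
\end{proof}

\subsection{Theorem~\ref{thm:clique}}

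\begin{proof}
Say that a vertex $v$ \emph{spoils} a clique $x$ if $v\in x$ or $x\cup\{v\}$ is not a clique. In both constructions, $\dist_H(x,\N_H(j))\ge2$ for all $(x,j)\in X\times J$.

\emph{(i)} Let $W$ be the vertex set of the input graph, $X$ its set of $(k-1)$-cliques, and $J$ its set of $(k-2)$-cliques. Join each $x\in X$ to its $k-1$ elements in $W$. Whenever $w\in W$ spoils $j\in J$, add a \emph{connector}, a new vertex adjacent to $j$ and $w$. Then $(x,j)$ is far if and only if no element of $x$ spoils $j$. This says that $x\cup j$ is a $(2k-3)$-clique.

Every $j$ has between $1$ and $N$ neighbours. The vertices of $X\cup J$ within distance $2$ of the connector of $(j,w)$ are $j$ and the cliques of $X$ that contain $w$. So we may take $\Delta=N$ and $\lambda=N^{k-2}+1$. The hub extension has $O(N^{k-1})$ edges.

\emph{(ii)} Let $W$ and $Y$ be two copies of the vertex set of the hypergraph. Let $X$ and $J$ be two copies of its set of $(k-1)$-cliques, where every pair counts as a clique. Join each $x\in X$ to its elements in $W$, and each $j\in J$ to its elements in $Y$. Add a connector between $x$ and each $y\in Y$ that spoils it, and a connector between $j$ and each $w\in W$ that spoils it.

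Then $(x,j)$ is far if and only if no element of either clique spoils the other. Every triple in $x\cup j$ has at least two elements in one of the two cliques, so this says that $x\cup j$ is a $(2k-2)$-clique. With $\Delta=N+k$ and $\lambda=|X|+|J|$, the hub extension has $O(N^k)$ edges.

\emph{Degeneracy.} In either graph, first delete the new leaves and the connectors, which have degree at most $2$. Each vertex of $X\cup J$ now has degree at most $k$, counting its edge to $i$. Deleting these vertices leaves no edges, so both graphs are $k$-degenerate. They are built by exhaustive search, in time $\Ot(N^{k-1})$ and $\Ot(N^k)$ respectively. Two calls to the assumed algorithm give the stated bounds.
\end{proof}

\end{document}
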